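# Testing for threshold regulation with dependent innovations: spurious rejection and the critical mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum Lagrange multiplier test of Chan, Giannerini, Goracci and Tong compares an IMA(1,1) model with threshold alternatives. Its null limit rests on a tightness property that they verified for independent Gaussian innovations. We study how far this limit extends to stationary ergodic martingale differences with a finite moment of order $p>2$, the threshold being searched between two fixed sample quantiles. The answer depends on the sign of the moving-average parameter $\theta\in(-1,1)$. For every $\theta>0$, the sign produced by measurement error, we construct bounded, absolutely regular innovations under which the statistic diverges in probability although the null hypothesis is true. If $\theta>0$ and the mixing coefficients are $O\{(\log k)^{-a}\}$, the usual limit holds for $a>2p/(p-2)$ and can fail for every $a<2p/(p-2)$. In the latter range we find the exact worst-case exponent of growth in $\log n$. For $\theta\le0$ the statistic is bounded in probability, and absolute regularity at any rate gives the usual limit. A non-random grid of thresholds restores the limit for both signs, without mixing.

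*Keywords:* Absolute regularity; Brownian local time; Marked empirical process; Threshold autoregressive moving-average model; Tightness.

## 1. Introduction

A regulated series moves freely until it reaches a level at which a restoring force sets in. Real exchange rates under trading costs are a standard example. Since the level is unknown, a test for regulation searches over many thresholds and reports the strongest evidence found. Its critical values are correct only if the score converges uniformly in the threshold.

Unit-root tests of this type have a large literature (Caner and Hansen, 2001; Bec et al., 2008; Seo, 2008; Park and Shintani, 2016). Chan et al. (2020) observed that measurement error adds a moving-average term to the dynamics. They therefore tested the integrated moving-average model IMA(1,1) against a threshold autoregressive moving-average model, using a supremum Lagrange multiplier (supLM) statistic. Their Theorem 1 gives its null limit under two tightness conditions, and their Theorem 2 verifies the conditions for independent Gaussian innovations. They remark that Theorem 1 carries over to stationary ergodic martingale differences. This extension matters because their exchange rate data are conditionally heteroskedastic, but the tightness conditions are not verified for it.

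The difficulty is that the threshold variable is integrated and is built from the innovations that also mark the score. Ling and Tong (2005) treat moving-average scores with a stationary threshold variable. Chen and Stengos (2026) derive a sup-Wald limit for a nearly integrated threshold variable that is independent of the errors. Without a moving-average term, the score is the process used to test the martingale hypothesis by Park and Whang (2005) and Escanciano (2007). It is then a discrete version of Tanaka's formula, related to the invariance principles for local time of Perkins (1982). We know of no earlier result that locates the amount of dependence at which uniform convergence breaks down.

We show that the supLM test can fail completely within the martingale difference class. For each $\theta\in(0,1)$ there are bounded, stationary, absolutely regular martingale differences under which it rejects the true null with probability tending to one, whatever fixed critical value is used. We also prove a matching positive result. With $p>2$ moments and mixing coefficients $O\{(\log k)^{-a}\}$, the critical exponent for $\theta>0$ is $a=2p/(p-2)$. For $\theta\le0$, absolute regularity suffices without a rate. Neither positive result requires a density or a local limit theorem.

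The example uses bisection, the device that makes thresholds hard to learn sequentially and defeats uniform martingale laws of large numbers (Littlestone, 1988; Rakhlin et al., 2015). It is made stationary through rare long cycles, as in the mixing counterexamples of Davydov (1973). What is new is that a positive moving-average parameter lets one martingale run the bisection on a logarithmic number of spatial scales at once. The positive result rests on a second idea: the blocks of the sample in which a given threshold misbehaves generate records in a nearly independent sequence, so there are few of them.

Section 2 states the model and Section 3 isolates the part of the statistic that can misbehave. Section 4 gives the null limit and the upper bounds. Section 5 gives the lower bound and its construction, and Section 6 concludes. The Supplement contains the proofs.

## 2. Integrated moving-average model with dependent innovations

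The observations $X_0,\dots,X_n$ follow the null model
$$X_t=X_{t-1}+\varepsilon_t-\theta\varepsilon_{t-1},\qquad t\ge1,$$
where $X_0$ and $\theta\in(-1,1)$ are fixed. A random walk observed with independent white noise has the second-order structure of this model with $\theta>0$.

Let $\beta(k)$ be the total variation distance between the joint law of $(\varepsilon_t)_{t\le0}$ and $(\varepsilon_t)_{t\ge k}$ and the product of their laws. The innovations are *absolutely regular* if $\beta(k)\to0$. We use two conditions.

- **C1:** $(\varepsilon_t)_{t\in\mathbb Z}$ is a strictly stationary ergodic martingale difference sequence with variance $\sigma^2>0$ and $\|\varepsilon_t\|_p<\infty$, where $2<p\le\infty$.
- **C2:** $\beta(k)\to0$ and $\beta(k)=O\{(\log k)^{-a}\}$, where $a\ge0$.

The results are governed by
$$\gamma=2-a(1-2/p).$$
Thus $\gamma<0$ exactly when $a>2p/(p-2)$. For $p=\infty$ this ratio is read as 2.

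## 3. The Lagrange multiplier statistic and its rough part

Define residuals by $e_0=0$ and $e_t(\phi,\vartheta)=X_t-X_{t-1}-\phi+\vartheta e_{t-1}(\phi,\vartheta)$. Let $(\hat\phi,\hat\theta)$ minimise $\sum_{t=1}^ne_t^2$ over $\mathbb R\times[-\bar\theta,\bar\theta]$, where $|\theta|<\bar\theta<1$. Write $\hat e$ for the fitted residuals and $\hat\sigma^2=\|\hat e\|^2/n$. For a sequence $z_0,z_1,\dots$, put
$$(\Phi_\vartheta z)_t=\sum_{j=1}^t\vartheta^{j-1}z_{t-j},\qquad 1\le t\le n.$$
Let $\Pi_r$ be the orthogonal projection of $\mathbb R^n$ onto the span of
$$\Phi_{\hat\theta}1,\qquad \Phi_{\hat\theta}\hat e,\qquad \Phi_{\hat\theta}I(X\le r),\qquad \Phi_{\hat\theta}\{XI(X\le r)\}.$$
Fix $0<\pi<1/2$, and let $\mathcal R_n$ be the interval between the sample quantiles of orders $\pi$ and $1-\pi$. The supLM statistic is
$$T_n=\sup_{r\in\mathcal R_n}T_n(r),\qquad T_n(r)=\|\Pi_r\hat e\|^2/\hat\sigma^2 .$$
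This is the statistic of Chan et al. (2020), with the outer-product information matrix and the quantile range that they use in computations.

For a standard Brownian motion $W$, let $g_y(w)=(1,I(w\le y),(y-w)^+)^\top$, with coordinates numbered $0,1,2$. Set
$$H(y)=\int_0^1g_y(W_s)\,dW_s,\qquad \Lambda(y)=\int_0^1g_y(W_s)g_y(W_s)^\top ds .$$
Let $y_\pi$ be the $\pi$-quantile of the occupation measure of $W$ on $[0,1]$. After a change of basis, the limit obtained by Chan et al. is
$$F_\pi=\sup_{y_\pi\le y\le y_{1-\pi}}F(y),\qquad F(y)=H(y)^\top\Lambda(y)^{-1}H(y)-W_1^2 .$$
It is finite, since $H$ and $\Lambda$ are continuous and $\Lambda(y)$ is positive definite for $\min W<y<\max W$.

By scale invariance we take $\sigma=1$ in the following notation. Put $S_t=\varepsilon_1+\dots+\varepsilon_t$, $\mu=\theta/(1-\theta)$ and $x(r)=(r-X_0+\theta\varepsilon_0)/(1-\theta)$. Then
$$Y_t:=x(X_t)=S_t+\mu\varepsilon_t .$$
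With $c_j=(1-\theta)\theta^{j-1}$ and $m=\lceil\log^2n\rceil$, define the score, its local average and its *rough part* by
$$M(x)=\sum_{j=1}^mc_j\sum_{s=1}^{n-j}\varepsilon_{s+j}I(Y_s\le x),\qquad \bar M(x)=\int_0^1M(x+z)\,dz,\qquad D=M-\bar M .$$

**Proposition 1.** *Under C1, the innovations can be defined together with standard Brownian motions $W=W^{(n)}$ so that the following hold. The end points of $n^{-1/2}x(\mathcal R_n)$ are $y_\pi+o_p(1)$ and $y_{1-\pi}+o_p(1)$. Uniformly in $r\in\mathcal R_n$, with $x=x(r)$ and a constant $c>0$,*
$$|T_n(r)^{1/2}-F(n^{-1/2}x)^{1/2}|\le O_p(1)\,n^{-1/2}|D(x)|+o_p(1),\tag{1}$$
$$T_n(r)^{1/2}\ge c\,n^{-1/2}|M(x)|-O_p(1).\tag{2}$$

At any level chosen in advance, $D$ is negligible. At a level chosen after seeing the data it need not be.

**Example 1.** Let $\theta=0$ and $\varepsilon_t=(1+4^{-t})\xi_t$, where the $\xi_t$ are independent fair signs. Put $R_t=\sum_{s\le t}\xi_s$ and $G_t=\sum_{s\le t}4^{-s}\xi_s$. For $t\le n$, the sign of $G_n-G_{t-1}$ is $\xi_t$. Hence
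$$I(-1/2<S_{t-1}\le G_n)=I(R_{t-1}=0,\ \xi_t=1).$$
The threshold $G_n$ thus selects exactly those visits to zero that are followed by an upward step. Their number is of order $n^{1/2}$, so the score changes by that order over an interval of length less than one. The rescaled score cannot converge weakly to a continuous process, although the innovations are bounded and independent and their variances tend to one geometrically.

This example is not stationary. Section 5 gives a stationary one in which the rescaled score is unbounded.

## 4. The null distribution

Put $\Delta_n=n^{-1/2}\sup_x|D(x)|$. Let $\lambda_n=\log n$ if $\theta>0$, and $\lambda_n=1$ if $\theta\le0$.

**Proposition 2.** *Assume C1 with $p<\infty$. Then $\Delta_n=O_p(\lambda_n)$. If $K=K_n\to\infty$ is a power of two, is bounded by a power of $\log n$, and satisfies $K\beta(\lfloor n/K\rfloor)\to0$, then*
$$\Delta_n=O_p(\lambda_nK^{1/p-1/2}\log^2K).$$

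**Theorem 1.** *Assume C1. Then $T_n$ converges in distribution to $F_\pi$ in each of the following cases:*

*(i) $\theta\le0$ and $\beta(k)\to0$;*

*(ii) $\theta>0$ and C2 holds with $a>2p/(p-2)$.*

The theorem covers all centred, non-degenerate, independent and identically distributed innovations with more than two moments, including discrete ones. It also covers stationary GARCH innovations with more than two moments, under the usual conditions for geometric absolute regularity (Carrasco and Chen, 2002).

**Theorem 2.** *Assume C1.*

*(i) If $\theta\le0$, then $T_n=O_p(1)$. If $\theta>0$, then $T_n=O_p(\log^2n)$.*

*(ii) If C2 also holds and $\gamma\ge0$, then $T_n=O_p\{(\log n)^{\gamma+\epsilon}\}$ for every $\epsilon>0$.*

**Remark 1.** When $\theta\le0$, $Y_t$ lies between $S_{t-1}$ and $S_t$. An observation at level $x$ then forces the martingale $S$ to reach or cross $x$, and local time limits the total size of such steps. When $\theta>0$, the equality $Y_t=x$ means that $S_t-x=\theta(S_{t-1}-x)$. This can happen on many scales without a crossing, and each scale can add a multiple of $n^{1/2}$ to the score.

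The mixing assumption can be dropped if the candidate thresholds are fixed in advance.

**Theorem 3.** *Under C1 alone, $\max\{T_n(r):r\in\mathcal R_n,\ nr\in\mathbb Z\}$ converges in distribution to $F_\pi$.*

## 5. Spurious regulation

The exponents in Theorems 1(ii) and 2 cannot be improved.

**Theorem 4.** *Let $0<\theta<1$, $2<p\le\infty$ and $0\le a<2p/(p-2)$. There are innovations satisfying C1 and C2, and a constant $c>0$, such that*
$$\mathrm P\left\{T_n\ge c\,\frac{(\log n)^{\gamma}}{(\log\log n)^3}\right\}\to1$$
*along a deterministic subsequence of sample sizes. If $\gamma>1$, the same statement with $\gamma-1$ in place of $\gamma$ holds along the full sequence.*

Taking $p=\infty$ and $a<1$ gives bounded innovations for which $T_n\to\infty$ in probability. Since $2p/(p-2)\to\infty$ as $p\downarrow2$, no rate of the form C2 suffices for $\theta>0$ if only a finite variance is assumed.

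**Remark 2.** The martingale extension mentioned by Chan et al. (2020) retains their tightness conditions as hypotheses, so Theorem 4 does not contradict it. It shows that those hypotheses cannot be deleted.

### 5.1 A regenerative martingale difference sequence

The innovations consist of independent cycles. A cycle of type $i\ge0$ has length $\ell=2^i$. Cycles of types 0 and 1 consist of independent uniform variables on $[-1,1]$.

For $i\ge2$, put $d=\lfloor\log\ell/\{4\log(1/\theta)\}\rfloor$ and
$$\mathcal S=\mathbb Z\cup\{\theta,\theta^2,\dots,\theta^d\}.$$
Let $R$ be the martingale on $\mathcal S$ that starts at zero and always moves to one of the two neighbouring states. Write $\Delta R_s=R_s-R_{s-1}$. The cycle is
$$(\xi,\ A_i\eta_1,\dots,A_i\eta_{\ell-1}),\qquad \eta_s=\{1+q^sI(s\text{ odd})\}\Delta R_s,\qquad A_i=i^{a/p}.$$
Here $\xi$ is uniform on $[-1,1]$ and independent of $R$, and $q=q_i\in(0,1)$ is a small number fixed in Section A.6. The geometric part of $\mathcal S$ provides the scales of Remark 1, and the terms $q^s$ perform the bisection.

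For $i\ge2$ let
$$w_i=i^{-a}v_i,\qquad v_i=\begin{cases}1/\log^2i,& i\text{ a power of two},\\ 1/(i\log^2i),&\text{otherwise},\end{cases}$$
and let $w_0=1$, $w_1=2$. Each cycle has type $i$ with probability proportional to $w_i2^{-i}$. Since $\sum v_i<\infty$, the mean cycle length is finite. We take $(\varepsilon_t)$ to be the stationary version of the concatenated cycles. The cycle covering a given time then has type $i$ with probability proportional to $w_i$.

## 6. Conclusion

For martingale difference innovations with more than two moments, the supLM limit holds well beyond the Gaussian case. When $\theta>0$ it is not guaranteed by ergodicity, or even by absolute regularity, and the critical logarithmic mixing exponent is $2p/(p-2)$. The examples depend on very fine digits of the observations and are not proposed as models for data. Theorem 3 shows that a fixed fine grid removes them without changing the asymptotic critical values.

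We have not settled whether the limit holds at $a=2p/(p-2)$ for $\theta>0$, or under C1 alone for $\theta\le0$. Bootstrap critical values are not studied here.

## Supplement

## A. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is large. In Sections A.1–A.4, C1 holds with $\sigma=1$ and $p<\infty$. Bounded innovations satisfy C1 for every finite $p$.

### A.1 Embedding and localized integrals

By Skorokhod's embedding (Hall and Heyde, 1980, Theorem A.1), we may write $S_t=B_{\tau_t}$. Here $B$ is a Brownian motion in a filtration $(\mathcal G_v)$, and $0=\tau_0\le\tau_1\le\cdots$ are stopping times with $E(\tau_t-\tau_{t-1})^{p/2}\le C$. Embedding $\varepsilon_0$ first and restarting the clock makes $\varepsilon_0$ measurable with respect to $\mathcal G_0$.

Put $\alpha=1-2/\min(p,4)$. By the inequality of von Bahr and Esseen (1965), a sum of $n$ martingale differences bounded in $L^{p/2}$ has $L^1$ norm $O(n^{1-\alpha})$. Apply this to $\tau_n-\sum_{t\le n}\varepsilon_t^2$. The ergodic theorem and monotonicity then give $\max_{t\le n}|\tau_t-t|=o_p(n)$. We set $W_s=n^{-1/2}B_{ns}$.

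Let $L_v^x$ be the local time of $B$. For an integer interval $J=\{s+1,\dots,t\}$, put $L_J=\sup_x(L^x_{\tau_t}-L^x_{\tau_s})$, and write $L^*=L_{\{1,\dots,n\}}$. The inequality of Barlow and Yor (1982), followed by Minkowski's inequality, gives
$$\|L_J\|_p\le C\|\tau_t-\tau_s\|_{p/2}^{1/2}\le C|J|^{1/2}.\tag{3}$$
Define
$$\omega=\max_{t\le n}\ \sup_{\tau_{t-1}\le v\le\tau_t}|B_v-S_{t-1}|.$$
The Burkholder–Davis–Gundy inequality gives $E\omega^p\le Cn$. Consequently
$$\sup\{|n^{-1/2}Y_t-W_s|:\ 0\le t\le n,\ 0\le s\le1,\ |t-ns|\le m+1\}=o_p(1).\tag{4}$$

Set
$$\kappa=\tfrac18\left(\tfrac12-\tfrac1p\right),\qquad b=n^{1/2-6\kappa},\qquad \zeta=n^{1/2-2\kappa},\qquad \delta=1/n,\qquad \Gamma=\delta\mathbb Z\cap[-n,n].$$
By Markov's inequality, the event
$$\Omega_n=\Big\{\omega\le n^{1/2-7\kappa},\quad L^*+\sup_{v\le\tau_n}|B_v|\le n^{1/2+\kappa}\Big\}$$
has probability $1-O(n^{-\kappa})$.

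Call $\int_0^{\tau_n}V_v\,dB_v$ *localized* if $V$ is predictable, $|V|\le n^{\kappa/4}$, and there is a possibly random level $x$ such that, on $\Omega_n$, $V_v=0$ whenever $|B_v-x|>2b$. Sums of the $\varepsilon_t$ with predictable coefficients are stochastic integrals with step integrands. On $\Omega_n$ we have $|B_v-Y_s|\le b$ whenever $\tau_{t-1}\le v\le\tau_t$, $1\le s,t\le n$ and $|t-s|\le m$. This is how localization is checked below.

**Lemma 1.** *A localized integral $Z$ satisfies $\mathrm P(|Z|\ge\zeta,\ \Omega_n)\le2\exp(-n^{\kappa/2}/8)$.*

*Proof.* On $\Omega_n$, the occupation formula bounds its quadratic variation by $4bn^{\kappa/2}L^*\le4n^{1-9\kappa/2}$. Apply the exponential inequality for continuous martingales. ∎

Thus, with probability $1-O(n^{-\kappa})$, the event $\Omega_n$ holds and all members of a given polynomially large family of localized integrals are smaller than $\zeta$ in absolute value.

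### A.2 Sums near a level

**Lemma 2.** *With probability $1-O(n^{-\kappa})$, the following hold for all integer intervals $J\subset[1,n]$, all $x\in\Gamma$, $1\le A\le2m$ and $1\le j\le m$:*
$$\sum_{s\in J}|\varepsilon_s|\,I(|S_{s-1}-x|\le A|\varepsilon_s|+\delta)\le CA(L_J\log n+\zeta),\tag{5}$$
$$\sum_{s:\ s,s+j\in J}|\varepsilon_{s+j}|\,I(|Y_s-x|\le\delta)\le Cj(\lambda_nL_J+\zeta).\tag{6}$$

*Proof.* Let $f$ be convex with left derivative $f'$. Suppose that $f''=\nu$ is supported on $[-b,b]$ and has mass at most $4\log n$. Put
$$d_s=f(S_s-x)-f(S_{s-1}-x)-f'(S_{s-1}-x)\varepsilon_s\ge0.$$
By the Itô–Tanaka formula,
$$d_s=\frac12\int(L^{x+y}_{\tau_s}-L^{x+y}_{\tau_{s-1}})\,\nu(dy)+\int_{\tau_{s-1}}^{\tau_s}\{f'(B_v-x)-f'(S_{s-1}-x)\}\,dB_v.$$
The sum over $J$ of the stochastic integrals is localized. Lemma 1 therefore gives, simultaneously in $J$ and $x\in\Gamma$,
$$\sum_{s\in J}d_s\le\nu(\mathbb R)L_J+\zeta.\tag{7}$$

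Take $\nu(dy)=I(|y|\le b)\,dy/(|y|+\delta)$. Suppose that $|\varepsilon_s|\ge\delta$ and that the indicator in (5) equals one. Between $S_{s-1}-x$ and $S_s-x$ we then have $|y|+\delta\le4A|\varepsilon_s|\le b$. Taylor's formula gives $d_s\ge|\varepsilon_s|/(8A)$. The terms with $|\varepsilon_s|<\delta$ sum to at most one, so (5) follows.

Write $I_s=I(|Y_s-x|\le\delta)$. We claim that
$$\sum_{s\in J}I_s|S_s-x|\le C(\lambda_nL_J+\zeta).\tag{8}$$
If $\theta>0$ and $I_s=1$, then $|S_s-x|\le\mu|\varepsilon_s|+\delta$ and $|S_{s-1}-x|\le(1+\mu)|\varepsilon_s|+\delta$. Hence (8) follows from (5).

If $\theta\le0$, then $-1/2<\mu\le0$, so $Y_s$ lies between $S_{s-1}$ and $S_s$ and is at least as near to $S_s$. Take $f(y)=y^+$. When $x$ is strictly between $S_{s-1}$ and $S_s$, we have $d_s=|S_s-x|$. Otherwise $I_s=1$ forces $|Y_s-S_s|\le\delta$, and so $|S_s-x|\le2\delta$. Thus $I_s|S_s-x|\le d_s+2\delta$, and (7) gives (8).

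Finally, $|\varepsilon_{s+j}|\le|S_{s+j-1}-x|+|S_{s+j}-x|$. For $t\ge s$, Tanaka's formula reads
$$|S_t-x|=|S_s-x|+L^x_{\tau_t}-L^x_{\tau_s}+\int_{\tau_s}^{\tau_t}\operatorname{sign}(B_v-x)\,dB_v.$$
Use it with $t=s+j-1$ and $t=s+j$, multiply by $I_s$, and sum over $s$. The local times contribute at most $2jL_J$. The stochastic integrals combine into a localized integral with integrand bounded by $2m$. Together with (8), this proves (6). ∎

For an integer $k$, let $N_k(x)=\sum_t\varepsilon_tI(Y_{t+k}\le x)$, summed over $t$ with $1\le t,\ t+k\le n$. Thus $M=\sum_{j\le m}c_jN_{-j}$.

**Lemma 3.** *We have*
$$\max_{|k|\le m}\sup_x|N_k(x)|=O_p(n^{1/2}\log^5n),\qquad \sup_y|n^{-1/2}\bar M(n^{1/2}y)-H_1(y)|=o_p(1).$$

*Proof.* On $\Omega_n$, the functions $N_k$ and $\bar M$ are constant on each side of $[-n,n]$, so it suffices to consider that interval. For $x\in\Gamma$, put $N(x)=\sum_{t\le n}\varepsilon_tI(S_{t-1}\le x)$. It differs from $\int_0^{\tau_n}I(B_v\le x)\,dB_v$ by a localized integral. Since $\int_0^sI(W_u\le y)\,dW_u$ is jointly continuous in $(s,y)$,
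$$\max_{x\in\Gamma}|n^{-1/2}N(x)-H_1(n^{-1/2}x)|=o_p(1).\tag{9}$$

Given $z\in[-n,n]$, choose $x\in\Gamma$ within $\delta$ of it. If $I(Y_{t+k}\le z)\ne I(S_{t-1}\le x)$, then $x$ is within $\delta$ of the segment joining $S_{t-1}$ and $Y_{t+k}$. Let $u$ maximise $|\varepsilon_u|$ over the indices between $t$ and $t+k$, inclusive. Then
$$|\varepsilon_t|\le|\varepsilon_u|,\qquad |S_{u-1}-x|\le(m+1+|\mu|)|\varepsilon_u|+\delta.$$
Each $u$ arises from at most $m+1$ values of $t$. By (5),
$$|N_k(z)-N(x)|\le Cm^2(L^*\log n+\zeta)+m\omega.$$
With (3) and (9), this proves the first assertion.

Let $\chi(y)=\int_0^1I(y\le z)\,dz$ and $m_t=\min(m,t-1)$. For $x\in\Gamma$,
$$\bar M(x)-N(x)=\sum_t\varepsilon_t\sum_{j\le m_t}c_j\{\chi(Y_{t-j}-x)-I(S_{t-1}\le x)\}-\sum_t\theta^{m_t}\varepsilon_tI(S_{t-1}\le x).$$
The first term is localized and the second is $O(\omega)$. Since $\chi$ is 1-Lipschitz, $\bar M$ varies by $O(\omega)$ between neighbouring points of $\Gamma$. The second assertion follows from (9). ∎

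### A.3 Proof of Proposition 1

**Step 1: The estimators.** The residual recursion gives
$$e(\phi,\vartheta)=\varepsilon-\phi\,\Phi_\vartheta1+(\vartheta-\theta)\Phi_\vartheta\varepsilon-(\vartheta^t\varepsilon_0)_{t\le n}.\tag{10}$$
Over any range of at most $n$ consecutive indices, $E|\sum\varepsilon_t|\le n^{1/2}$ and $E|\sum\varepsilon_t\varepsilon_{t-j}|\le Cn^{1-\alpha}$ for all $j\ge1$. Expand in powers of $\vartheta$ and use these bounds and the ergodic theorem. Uniformly in $|\vartheta|\le\bar\theta$,
$$\langle\varepsilon,\Phi_\vartheta1\rangle=O_p(n^{1/2}),\qquad \langle\Phi_\vartheta\varepsilon,\Phi_\vartheta1\rangle=O_p(n^{1/2}),\qquad \langle\varepsilon,\Phi_\vartheta\varepsilon\rangle=O_p(n^{1-\alpha}),$$
$$n^{-1}\|\Phi_\vartheta1\|^2=(1-\vartheta)^{-2}+o(1),\qquad n^{-1}\|\Phi_\vartheta\varepsilon\|^2=(1-\vartheta^2)^{-1}+o_p(1).$$
Put $u=|\hat\phi|+|\hat\theta-\theta|$. The inequality $\|\hat e\|^2\le\|e(0,\theta)\|^2$ yields $cnu^2\le O_p(n^{1-\alpha})u+O_p(1)$. Hence $u=O_p(n^{-\alpha})$, $\|\hat e-\varepsilon\|^2=o_p(n)$ and $\hat\sigma\to1$ in probability. With probability tending to one, the minimiser is interior.

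**Step 2: The information matrix.** With $x=x(r)=n^{1/2}y$, the range of $\Pi_r$ is spanned by
$$U_0=(1-\hat\theta)\Phi_{\hat\theta}1,\qquad U_1(x)=(1-\hat\theta)\Phi_{\hat\theta}I(Y\le x),$$
$$U_2(x)=n^{-1/2}\int_{-\infty}^xU_1(z)\,dz,\qquad U_3=\Phi_{\hat\theta}\hat e.$$
The occupation distribution function of $W$ has a bounded density and is strictly increasing on $[\min W,\max W]$. So (4) gives the assertion about the end points of the search range.

By (4), $U_1(x)_{\lceil ns\rceil}=I(W_s\le y)+o(1)$ unless $s\le m/n$ or $W_s$ is within a distance $o_p(1)$ of $y$. The exceptional set of $s$ has measure $o_p(1)$ uniformly in $y$, and the entries of $U_1$ are bounded. Integration in $y$ gives the corresponding approximation of $U_2$. Therefore
$$n^{-1}\langle U_i,U_j\rangle=\Lambda_{ij}(y)+o_p(1),\qquad 0\le i,j\le2,$$
uniformly for $y$ in compact sets.

Truncating the filters at lag $m$ gives
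$$\langle\Phi_{\hat\theta}\varepsilon,U_1(x)\rangle=(1-\hat\theta)\sum_{i,j\le m}\hat\theta^{\,i+j-2}N_{i-j}(x)+O(\omega+|\varepsilon_0|)=O_p(n^{1/2}\log^5n),\tag{11}$$
uniformly in $x$. Also $\|U_3-\Phi_{\hat\theta}\varepsilon\|^2=o_p(n)$. It follows that $\langle U_3,U_i\rangle=o_p(n)$ for $i\le2$. The Gram matrix of $U_0,\dots,U_3$, divided by $n$, is thus
$$\operatorname{diag}\{\Lambda(y),(1-\theta^2)^{-1}\}+o_p(1),$$
uniformly over the search range.

**Step 3: The score.** The first-order conditions give $\langle\hat e,U_0\rangle=\langle\hat e,U_3\rangle=0$. The former and (10) imply $n^{1/2}\hat\phi/(1-\hat\theta)=W_1+o_p(1)$. Next,
$$\langle\varepsilon,U_1(x)\rangle=\sum_{j\le m}(1-\hat\theta)\hat\theta^{\,j-1}N_{-j}(x)+O(\omega)=M(x)+o_p(n^{1/2}).$$
The last equality holds by Lemma 3, because the coefficients differ from $(c_j)$ by $O_p(n^{-\alpha})$ in $\ell^1$. Using (10), (11) and Lemma 3 again,
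$$n^{-1/2}\langle\hat e,U_1(x)\rangle=H_1(y)-W_1\Lambda_{01}(y)+n^{-1/2}D(x)+o_p(1).\tag{12}$$

Integrate (12) from $\min_tY_t$ to $x$, an interval of length $O_p(n^{1/2})$. The rough part is negligible after integration, since
$$\Big|\int_{-\infty}^xD(z)\,dz\Big|=\Big|\int_0^1\!\!\int_x^{x+u}M(z)\,dz\,du\Big|\le\sup_z|M(z)|=o_p(n).$$
The stochastic Fubini theorem then gives
$$n^{-1/2}\langle\hat e,U_2(x)\rangle=H_2(y)-W_1\Lambda_{02}(y)+o_p(1).$$
The vector with coordinates $H_i(y)-W_1\Lambda_{0i}(y)$ has squared norm $F(y)$ in the metric $\Lambda(y)^{-1}$. Step 2 and the triangle inequality now prove (1).

Finally, $T_n(r)^{1/2}\ge|\langle\hat e,U_1\rangle|/(\hat\sigma\|U_1\|)$ and $\|U_1\|\le Cn^{1/2}$. So (12) and Lemma 3 give (2). ∎

### A.4 Proof of Proposition 2

Put $\psi(y)=I(y\le0)-\chi(y)=-(1-y)I(0<y\le1)$. Let $K=2^k$ and $\ell=\lfloor n/K\rfloor$. For $1\le i\le K$, define the block $J_i=\{(i-1)\ell+1,\dots,i\ell\}$ and
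$$D_i(x)=\sum_{j\le m}c_j\sum_{s:\ s,s+j\in J_i}\varepsilon_{s+j}\psi(Y_s-x).$$
For each $j$, at most $(j+1)K$ pairs $(s,s+j)$ do not lie in a single block. Hence
$$\sup_x\Big|D(x)-\sum_iD_i(x)\Big|\le CK\omega.\tag{13}$$

**Step 1: One block.** For $x\in\Gamma$, $D_i(x)$ is localized. If $|z-x|\le\delta$, then
$$|\psi(y-z)-\psi(y-x)|\le\delta+I(|y-x|\le\delta).$$
Lemma 1 and (6) show that, with probability tending to one,
$$\sup_z|D_i(z)|\le C(\lambda_nL_{J_i}+\zeta)\qquad\text{for all }i.\tag{14}$$
Taking $K=1$ and using (3) proves $\Delta_n=O_p(\lambda_n)$. From now on, $K$ is as in the second assertion.

**Step 2: Exceptional intervals shrink.** Define
$$\mathcal B_i=\{x:\max(|D_i(x)|,|D_i(x-)|)\ge\zeta\}.$$
The function $D_i$ is right-continuous, compactly supported and piecewise affine, with at most $2\ell$ break points. Thus $\mathcal B_i$ has at most $4n$ components, each a compact interval or a point. The translate $\mathcal B_i-S_{(i-1)\ell}$ is a function of the innovations in $J_i$, and this function does not depend on $i$.

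If $x$ is measurable at the start of block $i$, then both $D_i(x)$ and $D_i(x-)$ are localized. Therefore
$$\mathrm P(x\in\mathcal B_i,\ \Omega_n)\le4\exp(-n^{\kappa/2}/8).\tag{15}$$
An interval that meets a compact interval $\mathcal C$, but contains neither of its end points, lies in the interior of $\mathcal C$. Applying (15) to all end points from earlier blocks gives the following, with probability tending to one.

**(P1)** If $i<j$ and a component of $\mathcal B_j$ meets a component of $\mathcal B_i$, then it is contained in that component.

Say that a component of $\mathcal B_i$ *survives* block $g>i$ if it contains the left end point of a component of $\mathcal B_j$ for some $j>g$. We claim that the next property also holds with probability tending to one.

**(P2)** If $i<i'<g$, and components $\mathcal C$ of $\mathcal B_i$ and $\mathcal C'$ of $\mathcal B_{i'}$ both survive block $g$, then $|\mathcal C'|<|\mathcal C|$.

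Fix $g$. Let $\Xi_g$ be the set of all differences between left end points of components from blocks after $g$. It has at most $(4nK)^2$ elements. Taking differences cancels the position $S_{g\ell}$, so $\Xi_g$ depends only on innovations after block $g$.

Let $\mathcal E_g$ be the set of $z$ such that, for some $i<i'<g$, an end point of a component of $\mathcal B_i$, shifted by $z$, belongs to $\mathcal B_{i'}$. This set depends only on innovations before block $g$.

By (15), $\mathrm P(z\in\mathcal E_g,\ \Omega_n)\le n^C\exp(-n^{\kappa/2}/8)$ for every non-random $z$. An independent copy of $\Xi_g$ therefore meets $\mathcal E_g$ with probability $O(n^{-\kappa})$. By the definition of $\beta$,
$$\mathrm P(\Xi_g\cap\mathcal E_g\ne\emptyset)\le\beta(\ell)+O(n^{-\kappa}).$$
The sum of these bounds over $g$ tends to zero.

Suppose that all these intersections are empty. Let $z\in\mathcal C$ and $z'\in\mathcal C'$ be the end points that witness survival. Then $z'-z\in\Xi_g$, and $\mathcal C'$ meets $\mathcal C+(z'-z)$ at $z'$. Since $z'-z\notin\mathcal E_g$, $\mathcal C'$ contains neither end point of this translate. It is therefore strictly shorter than $\mathcal C$, which proves (P2).

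**Step 3: Counting records.** Consider the $K-1$ dyadic intervals $Q\subset\{1,\dots,K\}$ with at least two elements. Let $\rho_Q$ be the greatest length of a component of $\mathcal B_i$ that contains the left end point of a component of $\mathcal B_j$, over $i,j\in Q$ with $j\ge i+2$. Put $\rho_Q=-1$ if there is no such component. This variable depends only on the innovations in the blocks of $Q$.

Divide the dyadic intervals into at most $2k$ classes, according to their size and the parity of their position. Within a class, the $\rho_Q$ have the same law and depend on stretches of innovations at least $\ell$ apart. Their joint law is thus within total variation distance $\beta(\ell)$ times the class size of the product law.

In an independent, identically distributed sequence with ties broken at random, the indicators of upper records are independent with means $1,1/2,1/3,\dots$ (Rényi, 1962). The number $Z$ of strict records among at most $K$ terms therefore satisfies $E2^Z\le K+1$, and so $\mathrm P(Z\ge3k)\le(K+1)/K^3$. A union bound gives the following, outside an event of probability at most $K\beta(\ell)+1/K$.

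**(P3)** For every $Q$, the values $\rho_{Q'}$ preceding $Q$ in its class, read backwards, contain fewer than $3k$ strict records.

Assume (P1)–(P3), and let $x$ belong to $N$ of the sets $\mathcal B_i$. Keep those indices $i$ of the more frequent parity. There are at least $N/2$ of them, and any two differ by at least two. At least $N/2-1$ dyadic intervals contain a kept index in each half. Some class contains $h\ge(N/2-1)/(2k)$ of these intervals, say $Q_1<\dots<Q_h$.

For $u<h$, let $\mathcal C_u$ be the component containing $x$ at the first kept index of $Q_u$. By (P1), $\rho_{Q_u}\ge|\mathcal C_u|$, and $\mathcal C_u$ survives every block between $Q_u$ and $Q_h$.

Let $Q'$ be a member of the class strictly between $Q_u$ and $Q_h$. If $\rho_{Q'}\ge0$, it is attained by a component of some $\mathcal B_{i'}$ that survives block $i'+1\in Q'$. Then (P2) gives
$$\rho_{Q'}<|\mathcal C_u|\le\rho_{Q_u}.$$
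The same inequality is immediate if $\rho_{Q'}=-1$. Hence $\rho_{Q_{h-1}},\dots,\rho_{Q_1}$ are all strict records when the class is read backwards from the member preceding $Q_h$. By (P3), $h\le3k$, and so $N\le14k^2$.

With probability tending to one, therefore, every $x$ has $|D_i(x)|\ge\zeta$ in at most $14k^2$ blocks. By (13) and (14),
$$\sup_x|D(x)|\le CK\zeta+Ck^2\lambda_n\max_iL_{J_i}.$$
By (3), $\max_iL_{J_i}=O_p(K^{1/p}\ell^{1/2})$. The term $K\zeta/n^{1/2}$ is polynomially small, and the result follows. ∎

### A.5 Proofs of Theorems 1–3

Proposition 1 and the continuity of $F$ give
$$T_n^{1/2}=F_\pi^{1/2}+O_p(\Delta_n)+o_p(1).$$
The first assertion of Proposition 2 proves Theorem 2(i), and also Theorem 2(ii) when $a=0$. If $\theta\le0$ and $\beta(k)\to0$, letting $K\to\infty$ slowly enough gives $\Delta_n=o_p(1)$. This proves Theorem 1(i).

Under C2 with $a>0$, take $K$ of order $(\log n)^{a'}$, where $0<a'<a$. Then $K\beta(\lfloor n/K\rfloor)\to0$, and
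$$\Delta_n^2=O_p\{(\log n)^{2-a'(1-2/p)}(\log\log n)^4\}.$$
Choosing $a'$ near $a$ proves Theorems 1(ii) and 2(ii). If $p=\infty$, use a sufficiently large finite $p$.

For Theorem 3, the levels $x(r)$ with $nr\in\mathbb Z$ are $\mathcal G_0$-measurable, and $O(n^2)$ of them lie in $[-n,n]$. At each of them $D$ is localized. By Lemma 1, the maximum of $|D|$ over these levels is $o_p(n^{1/2})$. Now apply (1) and the continuity of $F$. ∎

### A.6 Proof of Theorem 4

We use the innovations of Section 5.1. Dividing them by their standard deviation affects only constants, so we suppress this normalisation.

**Step 1: Validity of C1 and C2.** Conditionally on the positions and types of all cycles, the innovations are martingale differences. They are therefore martingale differences unconditionally. If $p=\infty$, they are bounded by 2. If $p<\infty$,
$$E|\varepsilon_t|^p\le C+C\sum_{i\ge2}w_iA_i^p=C+C\sum_{i\ge2}v_i<\infty.$$

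To bound $\beta(k)$ we use Ornstein's coupling (see Lindvall, 1992). Start a second copy with an independent past and an independent cycle covering time zero. Both initial cycles end by time $k^{1/8}$, except with probability at most
$$C\sum_{2^i>k^{1/8}}w_i=o\{(\log k)^{-a}\}.$$
Pair the later cycles. Use the same cycle in both copies when its type is at least 2. Otherwise choose between types 0 and 1 independently in the two copies. The difference between corresponding renewal times is then a lazy simple symmetric random walk. Once it reaches zero, use identical cycles.

From a distance at most $k^{1/8}$, the walk reaches zero within $k^{1/2}$ steps except with probability $O(k^{-1/8})$. By Markov's inequality, that many cycles have total length at most $k/2$ except with probability $O(k^{-1/2})$. The second copy is independent of the past of the first, and outside these exceptional events the copies agree from time $k$ onwards. Hence $\beta(k)=o\{(\log k)^{-a}\}$. This gives C2 and ergodicity.

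**Step 2: The score of one cycle.** Consider a cycle of type $i\ge2$, and number its times $0,\dots,\ell-1$. Let $z_0$ be the value of $S$ just after its initial uniform step. Put $G_s=\sum_{u\le s,\ u\text{ odd}}q^u\Delta R_u$. For $1\le s<\ell$,
$$Y_s=z_0+A_i\left\{\frac{R_s-\theta R_{s-1}}{1-\theta}+G_s+\mu(G_s-G_{s-1})\right\}.$$
Define
$$x^-=z_0-A_iq^{1/2},\qquad x^+=z_0+A_iG_{\ell-1},\qquad \iota_s=I(x^-<Y_s\le x^+).$$

Call $s$ a *hit* if $R_s=\theta R_{s-1}$. Fix a path of $R$ and let $q\downarrow0$. If $s$ is not a hit, then eventually $\iota_s=0$. If $s$ is a hit, then eventually $Y_s>x^-$, and $(x^+-Y_s)/A_i$ is a polynomial in $q$. Its lowest-order term is $q^{s+1}\Delta R_{s+1}$ for even $s$, and $-\mu q^s\Delta R_s$ for odd $s$.

There are finitely many paths. We can therefore fix $q=q_i$ so small that, on every path, $x^-<x^+$, $|x^\pm-z_0|\le\ell^{-3}$ and
$$\iota_s=I(s\text{ is a hit})\times\begin{cases}I(\Delta R_{s+1}>0),&s\text{ even},\\ I(\Delta R_s<0),&s\text{ odd}.\end{cases}\tag{16}$$

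Put $\Psi=\sum_{1\le s<t<\ell}c_{t-s}\iota_s\eta_t$. We show that, for some $c>0$ and all large $i$,
$$\mathrm P(\Psi\ge c\,\ell^{1/2}\log\ell)\ge c.\tag{17}$$
By (16), $\iota_s$ is known at time $t-1$ unless $s$ is even and $t=s+1$. The terms of $\Psi$ outside this exception form a martingale of variance at most $4\ell$, because $\sum c_j=1$. The exceptional terms are non-negative.

The walk visits $\theta^j$ only at even times when $j\in\mathcal J=\{d-1,d-3,\dots\}\cap[1,\infty)$. So the exceptional terms sum to at least $(1-\theta)\Sigma$, where
$$\Sigma=\sum_{j\in\mathcal J}\sum_{s=1}^{\ell-2}I(R_{s-1}=\theta^{j-1},\ R_s=\theta^j)(\Delta R_{s+1})^+.$$
For $z\in\mathcal S\cap[0,1]$, the nearest-neighbour property gives the identity
$$\sum_{s<u}I(R_s=z)(\Delta R_{s+1})^+=(R_u-z)^+-\sum_{s<u}I(R_s>z)\Delta R_{s+1}.\tag{18}$$
The left side has mean $E(R_u-z)^+\le u^{1/2}$ and $L^2$ norm at most $2u^{1/2}$. In particular, $\|\Sigma\|_2\le2d\,\ell^{1/2}$.

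By the martingale property, the mean of the left side of (18) is unchanged if $(\Delta R_{s+1})^+$ is replaced by $(\Delta R_{s+1})^-$. From $\theta^j$, with $1\le j<d$, the walk moves up with probability $\theta/(1+\theta)$. That step has the same length as the step down from $\theta^{j-1}$. Therefore
$$E\Sigma=\frac\theta{1+\theta}\sum_{j\in\mathcal J}E(R_{\ell-2}-\theta^{j-1})^+\ \ge\ \frac{\theta\lfloor d/2\rfloor}{1+\theta}\Big(\tfrac12E|R_{\ell-2}|-1\Big).$$

All gaps of $\mathcal S$ are at least $(1-\theta)\ell^{-1/4}$. The conditional mean of $(\Delta R_{s+1})^+$ is at least half of this. By (18), each state in $[0,1]$ is thus visited $O(\ell^{3/4})$ times in expectation. Steps from all other states have length one, so
$$ER_{\ell-2}^2\ge\ell-O(\ell^{3/4}\log\ell).$$
Also $ER_{\ell-2}^4\le C\ell^2$, since the steps are bounded. Hölder's inequality gives $E|R_{\ell-2}|\ge c\,\ell^{1/2}$, and hence $E\Sigma\ge cd\,\ell^{1/2}$.

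The Paley–Zygmund inequality now gives $\mathrm P(\Sigma\ge cd\,\ell^{1/2})\ge c$. Since $d$ is of order $\log\ell$ and the martingale part of $\Psi$ is $O_p(\ell^{1/2})$, (17) follows. Call a cycle *successful* if the event in (17) occurs.

**Step 3: A successful cycle inside the search range.** Let $n\to\infty$ and $i=i(n)\to\infty$ in such a way that
$$nw_i2^{-i}\to\infty,\qquad n^22^{-3i}\to0.\tag{19}$$
Fix an integer $N$ and split the sample into $N$ equal windows. For a small $c>0$, consider the first $\lfloor cn/N\rfloor$ cycles that start after the beginning of a window. They are independent and identically distributed, and they end inside the window with probability tending to one. By (17) and (19), every window contains a successful cycle of type $i$ with probability tending to one.

The probability that $W$ stays in $(y_\pi,y_{1-\pi})$ throughout at least one interval $[(u-1)/N,u/N]$ tends to one as $N\to\infty$. Use (4) and Proposition 1, letting first $n$ and then $N$ tend to infinity. With probability tending to one, some successful cycle of type $i$ has both of its levels $x^\pm$ in $x(\mathcal R_n)$.

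Next we exclude interference from other cycles. Condition on all cycle positions and types. Take a cycle of type $i$ inside the sample, with level $z_0$, and a time $t$ in another cycle. The difference $Y_t-z_0$ contains the initial uniform step of the later of the two cycles, with a coefficient of absolute value at least one. That step is independent of the other terms. Hence $\mathrm P(|Y_t-z_0|\le\ell^{-3})\le\ell^{-3}$. By (19), with probability tending to one this happens for none of the at most $n^2$ pairs.

For the successful cycle found above, it follows that
$$M(x^+)-M(x^-)=A_i\Psi+O(\omega).$$
The remainder accounts for the first observation of the cycle, for lags reaching beyond its end, and for lags exceeding $m$. Applying (2) at the two thresholds gives, with probability tending to one,
$$T_n^{1/2}\ge c\,A_i\,i\,(2^i/n)^{1/2}-O_p(1).\tag{20}$$

For the first assertion, let $i$ run through the powers of two and take $n=\lceil2^ii^a\log^3i\rceil$. Then (19) holds. The square of the leading term in (20) is of order $i^\gamma/\log^3i$, which tends to infinity.

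For the second assertion, given $n$, let $i$ be the largest integer with $2^ii^{1+a}\log^3i\le n$. Again (19) holds. The square of the leading term is now of order $i^{\gamma-1}/\log^3i$, which tends to infinity when $\gamma>1$. In both cases $i$ is of order $\log n$, and the theorem follows. ∎
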